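# Can Solvers Exploit the Treewidth of Normal ASP? Tight Resolution Bounds for Loop Formulas, Level Mappings, and Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer Set Programming (ASP) is mostly solved by clause learning, either natively with loop formulas or after a translation to propositional satisfiability (SAT). For SAT, small treewidth guarantees short resolution refutations. We determine to what extent this guarantee survives for normal programs of size $n$ and treewidth $k$.

Our main result concerns level mappings, the standard way of translating to SAT. For all sufficiently large $k$, there are inconsistent programs, of size at least exponential in $k$, on which every level-mapping translation needs resolution refutations of size $n^{\Omega(k)}$. We only assume that each clause of the translation concerns the definition of one atom or one constraint. The levels may be represented in any way, and all loop formulas may be added. A binary encoding matches the bound. Further, we show that solving by loop formulas alone needs $2^{\Omega(n)}$ of them already at treewidth two. Finally, an encoding with one comparison variable per pair of atoms has refutations of size $2^{O(k\log k)}\cdot\mathrm{poly}(n)$, and this is optimal for that encoding. No result relies on a complexity assumption.

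## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a logic program whose answer sets are its solutions. For normal programs, deciding consistency is NP-complete, and solvers are built on SAT technology. The essential difference from SAT is that atoms must not support each other in a cycle. There are three common ways to enforce this. Native solvers add *loop formulas* on demand [15, 26]. Translations based on *level mappings* guess a derivation level for every atom [6, 20, 27]. Other translations guess *comparisons* between atoms and require them to be transitive [21, 25].

For SAT, treewidth gives a guarantee that applies to general-purpose solvers. An unsatisfiable formula of treewidth $k$ has a resolution refutation of size $2^{O(k)}\cdot\mathrm{poly}(n)$ [30]. Clause learning with suitable decisions and restarts simulates this refutation [28]. For fixed $k$, even random decisions succeed in polynomial time with high probability [3].

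Hecher [18] gave a reduction from normal ASP to SAT that is guided by a tree decomposition and has treewidth $O(k\log k)$. Its output therefore has refutations of size $2^{O(k\log k)}\cdot\mathrm{poly}(n)$. He contrasted it with global level mappings, for which the treewidth bound is $O(k\log n)$, and he proposed to relate treewidth to ASP solving as [3] does for SAT.

Large treewidth, however, does not make a formula hard to refute. So it remained open whether established methods lose anything by ignoring treewidth. We show that they do, and by how much.

**Contributions.** Let $n$ be the size and $k$ the treewidth of an inconsistent normal program.

1. We define *level encodings*, a semantic class of translations whose clauses each concern the definition of one atom or one constraint. Our main result is that, for sufficiently large $k$ and sizes at least exponential in $k$, there are programs on which all level encodings need resolution refutations of size $n^{\Omega(k)}$ (Theorem 4). This holds even together with all loop formulas. A binary encoding attains $n^{O(k)}$ (Theorem 1).
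2. We show that the completion may need $2^{\Omega(n)}$ loop formulas to become unsatisfiable, already for $k=2$ (Theorem 2). So the guarantee of [3] fails exponentially for solvers that rely on completion and loop formulas.
3. For a specific comparison encoding, which uses no tree decomposition, the worst-case refutation size is $2^{\Theta(k\log k)}\cdot\mathrm{poly}(n)$ (Theorems 1 and 5).

Apart from Theorem 2, the lower bounds concern resolution, and hence plain clause learning [5]. Preprocessing that rewrites the program or introduces further variables is not modeled.

**Related Work.** Consistency of normal programs is decidable in time $2^{O(k\log k)}\cdot\mathrm{poly}(n)$ [14]. The matching lower bounds of [18, 19] assume the Exponential Time Hypothesis. Proof systems for ASP are studied in [1, 10, 16, 22], and binary versus unary encodings in resolution in [12].

Lifschitz and Razborov [24] explain why many loop formulas are needed to *represent* all answer sets. Theorem 2 concerns the number needed to *refute* a program. Its short proof adapts the diamond argument from satisfiability modulo theories, see [17].

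The proof of Theorem 4 uses several known ideas. Hiding data at a random position comes from relativization and index lifting [4, 13]. Our base formulas are substituted pebbling formulas [7], analyzed by the path-blocking argument of [11]. For the relation between pebbling and one-sided restrictions of resolution, see [9, 23]. The new ingredient is Theorem 3, which lifts a game that counts positive and negative literals separately through comparisons of arbitrarily encoded numbers.

## 2 Preliminaries

**Answer Set Programming.** A (normal) *program* $\Pi$ is a set of rules $a\leftarrow b_1,\dots,b_i,\neg c_1,\dots,\neg c_j$ over distinct atoms. A rule without a head $a$ is a *constraint*. The *size* $n$ of $\Pi$ is its number of atoms plus its number of rules.

We write $B_r^+$ for the positive body of a rule $r$. A *component* is a strongly connected component of the digraph with arcs from the atoms of $B_r^+$ to the head of $r$. Let $B_r^\circ$ consist of the atoms of $B_r^+$ in the component of the head.

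Given a set $I$ of atoms and a linear order $<$ of the atoms, a rule $r$ *proves* its head $a$ if its body is true in $I$ and $b<a$ for all $b\in B_r^\circ$. Then $I$ is an *answer set* if and only if $I$ satisfies $\Pi$ and, for some order, every atom of $I$ is proven [6, 20]. By sorting the components topologically, we may even require $b<a$ for all $b\in B_r^+$.

The *completion* of $\Pi$ has a variable $\beta_r$ equivalent to the body of each rule $r$. It states that the bodies of constraints are false and that each atom is equivalent to the disjunction of its bodies. For a set $U$ of atoms and $a\in U$, the *loop clause* is
$$\neg a\ \vee\ \bigvee\{\beta_r \mid \text{the head of } r \text{ is in } U,\ B_r^+\cap U=\emptyset\}.$$
The answer sets correspond to the models of the completion and all loop clauses [26].

**Tree Decompositions (TDs).** The treewidth of $\Pi$ is that of its *primal graph*, which joins atoms occurring in a common rule. We use nice TDs with introduce, forget and join nodes, and with empty bags at the root and the leaves. The bag of node $t$ is $\chi(t)$.

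**Resolution.** The size of a refutation is its number of clauses. We read a refutation backwards, as a strategy of a prover [29]. The *record* $\Gamma$ of a clause is the set of the negations of its literals. The prover starts at the empty record. At a resolvent, the prover queries the pivot variable and moves to a premise whose record is contained in $\Gamma\cup\{\text{answer}\}$. The record of a leaf is the negation of an input clause. Conversely, an acyclic strategy with $s$ positions that queries variables, forgets literals and always ends by falsifying an input clause yields a refutation of size at most $s$.

## 3 Encodings and Treewidth-Aware Refutations

A *ranking* $\lambda$ assigns to each atom either $\infty$ or a positive integer not exceeding the size of its component. The atoms of finite level are regarded as true.

A *site* is an atom or a constraint. The *scope* of an atom $a$ consists of $a$ and the atoms of all rules with head $a$. The scope of a constraint consists of its atoms. A ranking is *correct at a constraint* if it satisfies the constraint. It is *correct at an atom* $a$ if
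$$\lambda(a)=\min\Big\{1+\max_{b\in B_r^\circ}\lambda(b)\ \Big|\ r \text{ has head } a \text{ and a true body}\Big\},$$
where $\max\emptyset=0$ and $\min\emptyset=\infty$. The rankings that are correct everywhere correspond to the answer sets [20, 27].

**Definition 1.** A *level encoding* of $\Pi$ is a CNF formula together with a Boolean function $f_\xi$ on rankings for each of its variables $\xi$. Every clause must be of one of two kinds.

- **(L1)** For some site, the functions of all variables in the clause depend only on the levels in the scope of that site. Moreover, the values $f_\xi(\lambda)$ satisfy the clause whenever $\lambda$ is correct at that site.
- **(L2)** It is a loop clause, and the functions of its variables are the truth values of the respective atom and bodies.

There is no bound on the number of variables or clauses. Levels may be written in binary, in unary or by residues. Auxiliary variables may represent bodies, levels of rules, or the gates of comparators and successor circuits. Minimality of the levels may be enforced or not. This is the shape of the translation in [6], of the translation in [20] that underlies lp2sat, and of constraint-by-constraint encodings of the ranking constraints in [27]. On the hard programs of Theorem 4 we have $B_r^\circ=B_r^+$, so it does not matter whether levels are counted globally or per component.

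We use two concrete encodings. Both have the atoms as variables, a variable $s_r$ for each rule with a head, the rules read as clauses, and the following clauses.

$$\neg a\vee\textstyle\bigvee_{r\text{ has head }a}s_r\qquad\text{for each atom } a \tag{1}$$
$$\neg s_r\vee\neg s_{r'}\qquad\text{for } r\ne r' \text{ with the same head} \tag{2}$$
$$\neg s_r\vee \ell\qquad\text{for each body literal } \ell \text{ of } r \tag{3}$$
$$s_r\rightarrow(b\prec a)\qquad\text{for } r \text{ with head } a \text{ and } b\in B_r^\circ \tag{4}$$

In the *binary encoding* $\mathrm{Bin}(\Pi)$, each atom has a number of $\lceil\log_2(n+1)\rceil$ bits. Formula (4) is expressed by one clause for each pair of numbers that violates it. This is a level encoding: let the bits represent $\lambda(a)$, with $0$ for $\infty$, and let $s_r$ mark, for each true atom $a$, its first rule with a true body and with $\lambda(b)<\lambda(a)$ for all $b\in B_r^\circ$.

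In the *comparison encoding* $\mathrm{Cmp}(\Pi)$, each pair of atoms has a variable $a\prec b$, whose negation is written $b\prec a$. All transitivity clauses are included.

Both formulas are satisfiable if and only if $\Pi$ is consistent. The treewidth of $\mathrm{Cmp}(\Pi)$ is at least linear in the number of atoms. Nevertheless, resolution can follow the dynamic programming algorithm of [14] on it.

**Theorem 1 (Upper bounds).** *Let $\Pi$ be an inconsistent program of size $n$ and treewidth at most $k$, where $k\ge2$. Then $\mathrm{Cmp}(\Pi)$ has a resolution refutation of size $2^{O(k\log k)}\cdot\mathrm{poly}(n)$, and $\mathrm{Bin}(\Pi)$ has one of size $n^{O(k)}$.*

*Proof.* Take a nice TD of width at most $k$. For each rule insert one *rule node*, whose bag contains the atoms of the rule and equals the bag of its only child. "Below $t$" includes $t$.

A *request* at $t$ is a triple $(I,<,P)$, where $P\subseteq I\subseteq\chi(t)$ and $<$ orders $\chi(t)$. It is *feasible* if $I$ and $<$ extend to the atoms below $t$ such that the rules below $t$ are satisfied and prove every true atom outside $\chi(t)\setminus P$. The request at the root is infeasible, and the request at a leaf is feasible.

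On $\mathrm{Cmp}(\Pi)$, the prover descends the TD with an infeasible request. The record contains $I$, the comparisons of $<$, and $\neg s_r$ for all rules $r$ not below $t$ whose head is in $P$. The prover stops as soon as a clause is falsified.

- *Forget node for $a$.* Query $a$ and its comparisons with the bag. Add $a$ to $P$ if it is true. All rules containing $a$ are below the child.
- *Introduce node for $a$.* No rule below contains $a$. If $a\in P$, then (1) is falsified. Otherwise drop $a$.
- *Rule node for $r$.* We may assume that $I$ satisfies $r$. If the head of $r$ is in $P$, query $s_r$. If $s_r$ is true, then $r$ proves its head by (3) and (4), and the head is removed from $P$.
- *Join node.* For each $a\in P$ in turn, query the variables $s_r$ of the rules for $a$ below the left child. If all are false, put $a$ into $P_{\rm right}$. If one is true, query those below the right child, which are false by (2), and put $a$ into $P_{\rm left}$.

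In the first three cases the new request is infeasible, since a witness for it extends to a witness for the old one. At a join node, one of $(I,<,P_{\rm left})$ and $(I,<,P_{\rm right})$ is infeasible, because two linear orders that agree on their common atoms have a common extension. The prover continues with that one.

This strategy has $(k+1)!\cdot2^{O(k)}\cdot\mathrm{poly}(n)$ positions. On $\mathrm{Bin}(\Pi)$, the prover records the numbers of the bag atoms instead. They determine $<$, with ties broken in a fixed way, which gives $n^{O(k)}$ positions. ∎

## 4 Why Loop Formulas Cannot Exploit Treewidth

**Theorem 2 (Lower bound for loop formulas).** *For every $m\ge1$ there is an inconsistent program of size $15m+2$ and treewidth two whose completion remains satisfiable after adding any set of fewer than $2^m$ loop clauses.*

*Proof.* Take the constraint $\leftarrow\neg a_0$ and, for $1\le i\le m$, the rules
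$$x_i\leftarrow\neg y_i;\quad y_i\leftarrow\neg x_i;\quad b_i\leftarrow x_i;\quad c_i\leftarrow y_i;$$
$$b_i\leftarrow a_j;\quad c_i\leftarrow a_j;\quad a_j\leftarrow b_i,c_i\qquad\text{for } j\in\{i-1,i\}.$$
Arrange the bags $\{a_{i-1},b_i,c_i\}$ and $\{a_i,b_i,c_i\}$ on a path, and attach $\{x_i,b_i,c_i\}$ followed by $\{x_i,y_i,c_i\}$. This is a TD of width two.

An answer set contains exactly one of $x_i,y_i$. From it only one of $b_i,c_i$ is derived, and hence no $a_j$. So the program is inconsistent.

Each of the $2^m$ choices between $x_i$ and $y_i$ gives a model of the completion in which all $a_j,b_i,c_i$ are true. Fix a choice. Let $e_i\in\{b_i,c_i\}$ be the atom derived from the chosen atom, and let $d_i$ be the other one.

Suppose that this model falsifies a loop clause for $U$. Then $U$ contains a true atom, and every rule with head in $U$ and a true body has a positive body atom in $U$. So $U$ contains no chosen atom and no $e_i$. If $a_j\in U$, then $U$ contains $d_j$ and $d_{j+1}$, as far as they exist. If $d_i\in U$, then $a_{i-1},a_i\in U$. Thus $U$ contains every $d_i$ and no $e_i$, so it determines the choice. Each loop clause therefore excludes at most one of the $2^m$ models. ∎

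The bound does not depend on how a solver reasons with the clauses it has added. In particular, it applies to ASP-DRUPE proofs [1], although these allow extension variables. In contrast, the reduction of [18] maps these programs to formulas of constant treewidth, to which [3] applies.

Treewidth two is the threshold. At treewidth one, every positive dependency comes from a rule $a\leftarrow b$, and one loop clause per component suffices.

## 5 Why Level Mappings Are Not Treewidth-Aware

We want to force the prover to remember $\Omega(k)$ comparisons between levels at a price of $\log n$ bits each. There are two obstacles.

First, the Boolean atoms of the program must not offer a cheaper summary of these comparisons. We prevent this by hiding the relevant atoms among many decoys.

Second, a comparison is not always expensive to remember. If two levels are far apart, their leading bits suffice. Our adversary therefore represents *false* by two adjacent random numbers, which cost about $\log n$ bits to remember. It represents *true* in a way that costs at least one bit. We then use a formula that forces the prover to remember either $\Omega(k)$ false or $\Omega(k\log n)$ true variables.

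### 5.1 Reducing from Ordering Formulas to ASP

An *ordering formula* $\Phi$ is a set of clauses whose literals have the form $x<y$ for distinct *points* $x,y$. It is satisfiable if some linear order of the points satisfies it. Its primal graph joins points that occur in a common clause.

Given $\Phi$ and integers $M,L\ge1$, we build a digraph that contains the points among its vertices. Some arcs carry a Boolean *switch*. An arc is *on* if it has no switch or its switch is true.

Each clause $C$ gets $M$ *slots*. Each slot has its own switch $\mathit{act}$. For each literal $\ell=(x<y)$ of $C$, the slot has its own switch $\mathit{sel}_\ell$ and its own *channel*
$$x\xrightarrow{\ \mathit{act}\ }\mathit{in}_\ell\xrightarrow{\ \mathit{sel}_\ell\ }\mathit{out}_\ell\xrightarrow{\ \mathit{act}\ }y^j .$$
Here $j$ is the number of the channel among all channels for literals with right-hand side $y$. The *rail* $y^1\to y^2\to\dots\to y$ has no switches. Every vertex has in-degree at most two.

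The program $\Pi(\Phi,M,L)$ consists of the following rules.

$$c\leftarrow\neg\bar c;\quad \bar c\leftarrow\neg c\qquad\text{for each switch } c \tag{5}$$
$$g_e\leftarrow y;\quad g_e\leftarrow\neg c\qquad\text{for each arc } e=(y,x) \text{ with switch } c \tag{6}$$
$$t_{x,j}\leftarrow t_{x,j-1};\quad t_{x,j}\leftarrow\neg c_{x,j}\qquad\text{for each vertex } x,\ 1\le j\le L \tag{7}$$
$$x\leftarrow t_{x,L},\ (g_e)_{e\text{ enters }x};\quad \leftarrow\neg x\qquad\text{for each vertex } x \tag{8}$$
$$\leftarrow(\neg \mathit{sel}_\ell)_{\ell\in C};\quad \mathit{some}_C\leftarrow\neg\overline{\mathit{act}};\quad\leftarrow\neg \mathit{some}_C\qquad\text{for each slot of each } C \tag{9}$$

For an arc without a switch, the second rule of (6) is omitted. In (7), we set $t_{x,0}=x$, and the $c_{x,j}$ are further switches. We call $g_e$ the *gate* of $e$, and we call (7) the *timer* of $x$. The timer lets us choose the level of $x$ even when levels must be minimal.

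**Lemma 1 (Correctness and treewidth-awareness).** *If $\Phi$ is unsatisfiable, then $\Pi(\Phi,M,L)$ is inconsistent. If $\Phi$ has treewidth $k$ and at most $w$ literals per clause, then the channels can be numbered such that the program has treewidth $O(k+w)$.*

*Proof.* In an answer set all vertices are true. The gate of an arc that is on can be proven only from the tail of the arc. So a proving order increases along all arcs that are on. By (9), each clause has a slot in which $\mathit{act}$ and some $\mathit{sel}_\ell$ are true. Hence the order satisfies $\Phi$.

For the treewidth, take a binary TD of $\Phi$ of width $k$ in which each slot has its own leaf, containing the points of its clause. Let the slots of each clause be the leaves of a separate subtree. Number the channels according to the left-to-right order of the leaves.

Add $\mathit{some}_C$ to the bags of the subtree of $C$. Add the $O(w)$ switch atoms and channel vertices of a slot to its leaf. If consecutive vertices $y^j,y^{j+1}$ of a rail lie in different leaves, add $y^j$ along the path between these leaves. All bags on this path contain $y$. For fixed $y$, every tree edge lies on at most two such paths, so every node lies on at most three.

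Finally, add $t_{x,L}$ and the gates of the arcs entering $x$ to every bag that contains $x$. The rest of the timer is covered by attaching bags of constant size. ∎

We always use this numbering of the channels.

**Fillings and states.** A *filling* of a slot of $C$ selects at most one literal of $C$ and gives a pair $(u_\ell,v_\ell)$ of positive integers to every $\ell\in C$. It is *valid* if it selects a literal $\ell$ and $u_\ell<v_\ell$ holds for this literal.

A *background* specifies one *active* slot per clause and a valid filling for every other slot. A *state* $(h,\sigma)$ gives a positive integer *height* $h(x)$ to each point and selects a literal $\sigma(C)\in C$ for some of the clauses. The state fills the active slot of $C$ with the selection $\sigma(C)$, if defined, and with the pair $(h(x),h(y))$ for each literal $x<y$.

We make $\mathit{act}$ true exactly in the active slots and $\mathit{sel}_\ell$ true exactly for the selected literals. Let $R$ be the number of channels plus three. For points $y$, rail vertices $y^j$ and channel vertices, define
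$$\tau(\mathit{out}_\ell)=Rv_\ell+1,\quad \tau(y^j)=Rh(y)+1+j,\quad \tau(y)=Rh(y)+R-1,\quad \tau(\mathit{in}_\ell)=Ru_\ell+R .$$
The following is immediate.

> (∗) The value $\tau$ increases along every arc that is on. The only exceptions are the middle arcs in active slots whose selected literal $x<y$ has $h(x)\ge h(y)$.

The vertices *belonging to* a point $x$ are $x$ and its rail, together with those vertices $\mathit{in}_{x<y}$ and $\mathit{out}_{y<x}$ that lie in active slots. Their $\tau$-values are $Rh(x)$ plus fixed offsets between $1$ and $R$.

**Lemma 2 (Decoys).** *Let $\Phi$ have at most $N$ clauses. Independently, give each slot a random valid filling and each clause a uniformly random active slot. Fix a condition on the filling of each slot, and call the slot guarded if its condition fails with probability at least $\delta$. Suppose $\delta M\ge N^2$. Then the probability that all inactive slots meet their conditions and at least $p$ active slots are guarded is at most $N^{-p}$.*

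*Proof.* Consider a clause with $K\ge1$ guarded slots. The probability that its active slot is guarded and its other slots meet their conditions is at most
$$\frac KM(1-\delta)^{K-1}\le\frac1M\sum_{i=0}^{K-1}(1-\delta)^i\le\frac1{\delta M}\le N^{-2}.$$
These events are independent for different clauses, and there are at most $N^p$ sets of $p$ clauses. ∎

### 5.2 Lifting an Asymmetric Game

The following notion refines the width game of [2] by counting the two signs separately.

**Definition 2.** A *$(p,q)$-strategy* for a CNF formula $F$ is a nonempty family $\mathcal S$ of consistent sets of literals that is closed under subsets and has the following property. Let $\alpha\in\mathcal S$ have at most $p$ negative and at most $q$ positive literals, and let $C$ be a clause of $F$ or a tautology $z\vee\neg z$. Then $\alpha\cup\{\ell\}\in\mathcal S$ for some $\ell\in C$.

Throughout this subsection, $F$ is an unsatisfiable CNF formula with at most $N$ variables and at most $N$ clauses. We assume that every clause is non-tautological and has at least two literals, and that every variable occurs with both signs. We call the variables of $F$ *base variables*.

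The ordering formula $\Phi_F$ has points $z^+,z^-$ for each base variable $z$. It arises from $F$ by replacing $z$ with $z^-<z^+$ and $\neg z$ with $z^+<z^-$. Put
$$m=2N^2+2,\qquad M=N^3(2m+1)^2,\qquad L=2R(2m+2),\qquad \Pi_F=\Pi(\Phi_F,M,L).$$
The program $\Pi_F$ is inconsistent and has size $N^{\Theta(1)}$. Since both signs occur, every arc lies on a cycle, and so $B_r^\circ=B_r^+$ for all rules with a head.

All heights and all entries of fillings will be at most $2m+1$. A background and a state then define a ranking $\lambda$. Switch atoms have level $1$ if true and $\infty$ otherwise, and each $\mathit{some}_C$ has level $1$. For a vertex $x$ and an arc $e=(y,x)$, let
$$\lambda(x)=2\tau(x),\qquad \lambda(t_{x,j})=\max\{1,\,2\tau(x)-1-L+j\},\qquad \lambda(g_e)=\begin{cases}2\tau(y)+1&\text{if } e \text{ is on,}\\ 1&\text{otherwise.}\end{cases}$$
Here $1\le j\le L$, and the switch $c_{x,j}$ is true if and only if $\lambda(t_{x,j})>1$. These levels are at most $L+1$, and the components of these atoms contain a timer cycle with $L+1$ atoms. So $\lambda$ is indeed a ranking.

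**Lemma 3 (Almost correct rankings).** *Suppose that $h(x)<h(y)$ for every literal $x<y$ selected by $\sigma$. Then $\lambda$ is correct at all sites, except for the selection constraints in (9) of the active slots without a selection.*

*Proof.* For switches, gates, timers, the atoms $\mathit{some}_C$ and the remaining constraints, this follows from the definitions. At a vertex $x$ we have $\lambda(t_{x,L})=2\tau(x)-1$. By (∗), every gate entering $x$ has level at most $2\tau(x)-1$. So $\lambda$ is correct at $x$. ∎

Now fix a level encoding of $\Pi_F$. A background and a state give each variable $\xi$ the value $f_\xi(\lambda)$.

The *private atoms* of a slot are its atoms $\mathit{sel}_\ell$ and $\overline{\mathit{sel}}_\ell$ and the gates of its middle arcs. They occur only in the scopes of the *private sites* of the slot. These are the private atoms themselves, the vertices $\mathit{out}_\ell$, and the selection constraint. A variable $\xi$ is *private* to the slot if $f_\xi$ depends on the level of one of its private atoms.

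**Lemma 4 (Locality).**

*(a) The value of a variable private to a slot is a fixed function of the selection and of one pair $(u_\ell,v_\ell)$ in that slot. This function does not depend on whether the slot is active.*

*(b) Changing $\sigma(C)$ affects only variables private to the active slot of $C$.*

*(c) For a fixed background, we can give each variable at most one point as its owner, such that the following holds for every point $x$. Among the states in which no literal selected by $\sigma$ contains $x$, the variables owned by $x$ are functions of $h(x)$ alone, and changing $h(x)$ affects no other variable.*

*Proof.* By Definition 1, each $f_\xi$ depends only on the scope of one site. Fix such a site for every $\xi$. If $\xi$ is private to a slot, this is a private site of that slot, and (a) follows by inspecting its scope. Changing $\sigma(C)$ changes only levels of private atoms, which gives (b).

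For (c), let $x$ own the variables whose site is one of the following:

- a vertex belonging to $x$, or its constraint in (8);
- a timer atom or timer switch atom of such a vertex;
- the gate of an arc leaving such a vertex.

A gate has level $1$ when its arc is off. The only arcs that are on and join a vertex belonging to $x$ with a vertex not belonging to $x$ are middle arcs of literals selected by $\sigma$ that contain $x$. Without such arcs, the levels in the listed scopes depend only on $h(x)$, and the levels in all other scopes do not depend on $h(x)$. ∎

**Theorem 3 (Lifting).** *Let $F$ be as above, and suppose that it has a $(2p,\,2p+q)$-strategy for integers $p\ge1$ and $q\ge4p$. Then every resolution refutation of every level encoding of $\Pi_F$ has size at least $\frac13\min\{N^p,e^{q/8}\}$.*

*Proof.* Suppose that a smaller refutation exists. We use only heights of the form
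$$h(z^+)=2a_z^+,\qquad h(z^-)=2a_z^-+1,\qquad a_z^+,a_z^-\in\{1,\dots,m\}.$$
Thus $z$ is true in a state if and only if $a_z^+>a_z^-$. We call $z$ *frozen* if $\sigma$ selects $z$ or $\neg z$ in some clause.

**Random choices.** Choose a background as in Lemma 2. A random filling selects a uniformly random literal and is uniform among the valid fillings with this selection. Each possible combination of a selection and one pair has probability at least $\delta=1/(N(2m+1)^2)$, and $\delta M=N^2$.

Further, for each base variable $z$, choose a *default* $\theta_z\in\{2,\dots,m-1\}$ and a *coin* $\kappa_z\in\{+,-\}$. These choices are uniform and independent.

**Classifying a record.** Let $\Gamma$ be a record. The *condition* of a slot is that its filling satisfies all literals of $\Gamma$ on its private variables. By Lemma 4(a), the slot is guarded if and only if some valid filling violates this condition. A clause of $F$ is *watched* if its active slot is guarded.

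A literal is *harmless* if its variable is private to an active slot and the literal holds under all valid fillings of that slot. Let $\Gamma^\circ$ be $\Gamma$ without its harmless literals.

For $\epsilon\in\{+,-\}$, let $A_z^\epsilon\subseteq\{1,\dots,m\}$ be the set of values of $a_z^\epsilon$ that satisfy all literals of $\Gamma^\circ$ owned by $z^\epsilon$ when $z$ is not frozen. By Lemma 4(c), this set depends only on $\Gamma$ and the background. Put $A_z=A_z^+\cap A_z^-$. We call $z$

- *loose* if $\theta_z\in A_z$ and $\min A_z<\theta_z<\max A_z$;
- *pinned* if $\theta_z$ is the minimum or the maximum of $A_z$;
- *split* if $\theta_z$ lies in exactly one of $A_z^+$ and $A_z^-$;
- *wrong* if it is split and $\theta_z\notin A_z^{\kappa_z}$.

The record is *heavy* if one of the following holds.

1. All inactive slots meet their conditions, and at least $p$ clauses are watched.
2. At least $p$ base variables are pinned.
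3. At least $q$ base variables are split, and fewer than $p$ are wrong.

The first event has probability at most $N^{-p}$ by Lemma 2. Given the background, base variables are pinned independently, each with probability at most $2/(m-2)=N^{-2}$. So the second event also has probability at most $N^{-p}$. Given the background and the defaults, the split variables are wrong independently with probability $1/2$. As $p\le q/4$, Hoeffding's inequality bounds the probability of the third event by $e^{-q/8}$.

By the union bound, we can fix all choices such that no record of the refutation is heavy.

**The invariant.** We walk from the empty record to a leaf. Let $\mathcal S$ be the given strategy. At a record $\Gamma$ we keep a state and a set $\alpha\in\mathcal S$ with the following properties.

- **(I1)** The state satisfies $\Gamma^\circ$. The selection $\sigma$ is defined exactly on the watched clauses, and it selects true literals.
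- **(I2)** The set $\alpha$ consists of the true literals of those base variables that are frozen or not loose.
- **(I3)** For every $z$ we have $a_z^{\kappa_z}=\theta_z$. Unless the positive literal $z$ is in $\alpha$, we have $a_z^+=a_z^-=\theta_z$.

Initially all base variables are loose. We start with the defaults, no selections, and $\alpha=\emptyset$.

The invariant bounds the size of $\alpha$. By (I1), the inactive slots meet their conditions. As $\Gamma$ is not heavy, fewer than $p$ base variables are frozen and fewer than $p$ are pinned.

An unfrozen $z$ has $a_z^+\in A_z^+$ and $a_z^-\in A_z^-$. By (I3), it follows that $\theta_z\in A_z^{\kappa_z}$. So $z$ is loose, pinned or split, and it is not wrong. Hence fewer than $p$ base variables are wrong, and therefore fewer than $q$ are split. If $z$ is unfrozen and $\neg z\in\alpha$, then $\theta_z\in A_z$ by (I3), so $z$ is pinned.

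Altogether, $\alpha$ has at most $2p-2$ negative and at most $2p+q-2$ positive literals. So we can apply the strategy twice in succession.

Whenever the strategy adds a new literal to $\alpha$, its base variable $z$ is loose and unfrozen, and we make the literal true as follows. For $\neg z$, nothing changes. For $z$, we set $a_z^-=\min A_z$ if $\kappa_z=+$, and $a_z^+=\max A_z$ if $\kappa_z=-$. This preserves (I3). By Lemma 4(c), the state still satisfies $\Gamma^\circ$.

To *serve* an unwatched clause $C$ means to obtain a literal $\ell\in C$ from the strategy, add it to $\alpha$ in this way, and set $\sigma(C)=\ell$. Since $\Gamma^\circ$ has no literal private to the active slot of $C$, it remains satisfied by Lemma 4(b). The slot now has a valid filling.

**Inner nodes.** Let $\xi$ be the queried variable. If $\xi$ is private to the active slot of an unwatched clause, serve this clause. If $\xi$ is owned by $z^+$ or $z^-$, apply the strategy to $z\vee\neg z$. Then answer according to the state and move to the next record $\Gamma_1$.

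We have $\Gamma_1^\circ\subseteq\Gamma^\circ\cup\{\text{answer}\}$. So the state satisfies $\Gamma_1^\circ$, and $\sigma$ is defined on all clauses watched by $\Gamma_1$. If $z$ does not occur in $\alpha$, then the sets $A_z^\pm$ have not shrunk, so $z$ is still loose.

Now remove the selections of all clauses not watched by $\Gamma_1$. Then reset every base variable that is unfrozen and loose for $\Gamma_1$ to its default, and delete its literal from $\alpha$. By Lemma 4(b) and (c), the state still satisfies $\Gamma_1^\circ$. This restores the invariant.

**Leaves.** Suppose that $\Gamma$ negates a clause of kind (L1) with site $\omega$. If $\omega$ is a private site of the active slot of an unwatched clause, serve that clause. By Lemma 3, the ranking is now correct at $\omega$.

Every harmless literal of $\Gamma$ belongs to an active slot for which $\omega$ is a private site. That slot has a valid filling, so the literal is true. Thus the state satisfies all of $\Gamma$, which contradicts (L1).

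Suppose instead that $\Gamma$ negates a loop clause. Consider a private variable that represents an atom or the body of a rule with a head. On our rankings it is constant, or it equals some $\mathit{sel}_\ell$ or its negation. In the latter case it has no harmless literal, since clauses of $F$ have at least two literals. So again the state satisfies all of $\Gamma$.

By Lemma 3, however, the ranking is correct at all atoms. Its true atoms therefore form an answer set of $\Pi_F$ without its constraints, and they satisfy every loop clause. This is a contradiction. ∎

### 5.3 The Lower Bound

It remains to find a formula of treewidth $O(k)$ with a strategy against $k$ negative and many more positive literals.

Let $k\ge2$. Take the complete binary tree whose root-to-leaf paths have $d$ edges. Give each node $v$ its own set $X_v$ of $2k$ variables, and call $v$ *full* if at least $k$ of them are true. The formula $F_{k,d}$ has the following clauses.

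- For each node $v$, it has all clauses $\bigvee_{z\in Y}\neg z\vee\bigvee_{z\in Z}z$, where $Y$ consists of $k$ variables from each child of $v$, and $Z$ consists of $k+1$ variables of $X_v$. At a leaf, $Y$ is empty.
- For each set $Y$ of $k$ variables of the root, it has the clause $\bigvee_{z\in Y}\neg z$.

These clauses say that the leaves are full, that a node with full children is full, and that the root is not full. So $F_{k,d}$ is unsatisfiable. Its treewidth and clause width are $O(k)$. It meets the assumptions of Section 5.2 with $N=2^{d+6k+2}$.

**Lemma 5.** *The formula $F_{k,d}$ has a $(k,\,kd-1)$-strategy.*

*Proof.* A node $v$ is full in $\alpha$ if $\alpha$ contains at least $k$ positive literals from $X_v$. A root-to-leaf path is *open* if it contains no full node. Let $\mathcal S$ consist of all consistent sets that have an open path. This family is nonempty and closed under subsets.

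Let $\alpha\in\mathcal S$ have at most $k$ negative and fewer than $kd$ positive literals, and let $C$ be given. We are done if $\alpha$ satisfies $C$. We are also done if some negative literal of $C$ is consistent with $\alpha$, since adding it keeps every open path open. These two cases cover the tautologies and the clauses of the second type.

Otherwise $C$ belongs to a node $v$ all of whose children are full. Since $|Z|=k+1$, some variable of $Z$ is unassigned, and we add it positively. It suffices to show that some open path avoids $v$.

If $v$ is an inner node, every open path avoids it. If $v$ is a leaf and the only open path ends in $v$, then each of the $d$ subtrees branching off this path contains a full node. This would require $kd$ positive literals. ∎

**Theorem 4 (Lower bound for level mappings).** *There is a constant $c>0$ with the following property. For all sufficiently large $k$ and all $d\ge k$, there is an inconsistent normal program of treewidth at most $k$ and size $n=2^{\Theta(d)}$ such that every resolution refutation of every level encoding of this program has size at least $n^{ck}$.*

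*Proof.* Let $F=F_{k',d}$. By Lemma 1, the program $\Pi_F$ has treewidth $O(k')$. Choose $k'=\Theta(k)$ with $2\le k'\le k$ such that this treewidth is at most $k$. Since $d\ge k$, we have $N=2^{\Theta(d)}$ and $n=2^{\Theta(d)}$.

Put $p=\lfloor k'/2\rfloor$ and $q=k'(d-2)$. Then $2p\le k'$, $2p+q<k'd$ and $q\ge4p$. By Lemma 5 and Theorem 3, every refutation has size at least $\frac13\min\{N^p,e^{q/8}\}=2^{\Omega(kd)}$. ∎

**Corollary 1 (Separation).** *No translation that produces level encodings guarantees resolution refutations of size $f(k)\cdot n^{o(k)}$, for any function $f$. Moreover, there are programs whose level encodings all need refutations of size $n^{\Omega(\log n/\log\log n)}$, while their comparison encodings and their translations by [18] have refutations of polynomial size.*

*Proof.* For the first claim, fix a large $k$ and let $d$ grow. For the second, take $k=\lfloor d/\log d\rfloor$, so that $2^{O(k\log k)}$ is polynomial in $n$. ∎

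## 6 Why Comparisons Still Cost More than SAT

The construction of Section 5.1 also shows that the factor $\log k$ in Theorem 1 is necessary. We use the following combination of the width lower bound for random 3-CNF formulas [8] and the characterization of width in [2].

**Proposition 1 ([2, 8]).** *There is $\varepsilon>0$ such that for every sufficiently large $k$ there are an unsatisfiable 3-CNF formula $F$ with $k$ variables and a nonempty family $\mathcal A$ of partial assignments with the following properties. The family is closed under restriction, and no member falsifies a clause of $F$. Every member with fewer than $\varepsilon k$ variables extends within $\mathcal A$ to any further variable.*

**Theorem 5 (Lower bound for the comparison encoding).** *For every sufficiently large $k$, there is an inconsistent normal program $\Pi$ of treewidth $O(k)$ and size $k^{O(1)}$ such that every resolution refutation of $\mathrm{Cmp}(\Pi)$ has size $2^{\Omega(k\log k)}$.*

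*Proof.* Take $F$ and $\mathcal A$ from Proposition 1. The ordering formula $\Phi$ has a *marker* point $x_z$ for each variable $z$ of $F$, and *ruler* points $\rho_1,\dots,\rho_{2k}$ with unit clauses $\rho_j<\rho_{j+1}$. The *position* of a marker is the number of rulers before it. We read $z$ as true if the position of $x_z$ is odd.

For each clause of $F$, with variables $z_1,z_2,z_3$, and each triple of positions $j_1,j_2,j_3$ that falsifies it, add the clause
$$\textstyle\bigvee_{i=1}^3\big(x_{z_i}<\rho_{j_i}\ \vee\ \rho_{j_i+1}<x_{z_i}\big).$$
Literals with nonexistent rulers are omitted. We call the clause of $F$ the *origin* of this clause. The formula $\Phi$ is unsatisfiable and has $N$ clauses, where $k\le N\le k^{O(1)}$. Let $\Pi=\Pi(\Phi,6N^2,1)$. By Lemma 1, it is inconsistent and has treewidth $O(k)$.

**Assignments.** Choose a random background in which every inactive slot selects a uniformly random literal and has all pairs equal to $(1,2)$. Independently, choose a uniformly random injection $j$ from the variables of $F$ to $\{1,\dots,2k\}$.

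An assignment $\gamma$ of $F$ defines a state. Let $h(\rho_i)=3i+1$. Choose $h(x_z)\in\{3j(z),\,3j(z)+2\}$ such that the position of $x_z$ represents $\gamma(z)$. In each clause select the first true literal, or the first literal if none is true.

From this state we define an assignment $\nu_\gamma$ of $\mathrm{Cmp}(\Pi)$.

- All vertices, gates, timer atoms and atoms $\mathit{some}_C$ are true. The timer switches are false. The other switches are set as in Section 5.1, and $\bar c$ is the complement of $c$.
- For each true atom, one variable $s_r$ is true. For a gate or timer atom with a false switch $c$, this is the rule with body $\neg c$. Every other true atom has exactly one rule with a true body, and we take that rule. All other $s_r$ are false.
- The order begins with all atoms other than vertices and gates, in a fixed order. Then come the vertices by increasing $\tau$, with ties broken in a fixed way. Each vertex is directly preceded by the gates of its entering arcs, which we regard as belonging to the same point as the vertex.

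By (∗), the only clauses that $\nu_\gamma$ can falsify are instances of (4) for a middle gate in the active slot of some clause $C$. In that case $\gamma$ falsifies the origin of $C$.

Only two kinds of variables depend on $\gamma$. A comparison between an atom belonging to $x_z$ and an atom belonging to $\rho_{j(z)}$ depends on $\gamma(z)$. The private atoms of an active slot, and the variables $s_r$ of their rules, depend on the selection in that slot, and hence on the three variables of the origin.

**Records.** Let $\Gamma$ be a record. Call $x_z$ *watched* if $\Gamma$ contains a comparison of the first kind for $z$. The condition of a slot is that its selection satisfies the literals of $\Gamma$ on its private atoms and their variables $s_r$. Call a clause *watched* if its active slot is guarded, with $\delta=1/6$.

Put $p=\lfloor\varepsilon k/5\rfloor$. Call $\Gamma$ *heavy* if some $\nu_\gamma$ satisfies it and it watches at least $p$ clauses or at least $p$ markers. By Lemma 2, the first alternative has probability at most $N^{-p}$.

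For the second, fix the background. Let $l_z$ be the largest $i$ such that $\Gamma$ places an atom of $\rho_i$ before an atom of $x_z$. Let $l'_z$ be the smallest $i$ such that $\Gamma$ places an atom of $\rho_i$ after an atom of $x_z$. If some $\nu_\gamma$ satisfies $\Gamma$, then $l_z\le j(z)\le l'_z$, as far as these numbers exist. So a watched marker has $j(z)\in\{l_z,l'_z\}$. For any $p$ given markers this has probability at most $(2/k)^p$. Hence $\Gamma$ is heavy with probability at most
$$N^{-p}+2^k(2/k)^p=2^{-\Omega(k\log k)}.$$

**The walk.** Suppose that the size of a refutation is smaller than the reciprocal of this bound. Fix random choices for which no record is heavy. We walk from the empty record with some $\alpha\in\mathcal A$ such that $\nu_\gamma$ satisfies the current record for all $\gamma\supseteq\alpha$.

It suffices to keep in $\alpha$ the variables of the watched markers and of the origins of the watched clauses. These are at most $4p$ variables, and $4p+3<\varepsilon k$. To answer a query, we extend $\alpha$ to the at most three variables on which the answer depends. After moving to the next record, we restrict $\alpha$ again.

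At a leaf, one clause of $\mathrm{Cmp}(\Pi)$ is falsified by $\nu_\gamma$ for all $\gamma\supseteq\alpha$. Then one clause of $F$ is falsified by all $\gamma\supseteq\alpha$, and hence by $\alpha$. This contradicts Proposition 1. ∎

## 7 Discussion, Conclusion, and Future Work

Whether resolution can exploit the treewidth of a normal program depends on which variables are available to it. With atoms and bodies alone, treewidth two already allows exponential refutations. With levels, refutations can be polynomial for every fixed treewidth, but the degree must grow linearly with the treewidth. With comparisons between all atoms, they have fixed-parameter size. In all three cases, the worst case exceeds the bound $2^{O(k)}\cdot\mathrm{poly}(n)$ that holds for SAT.

This gives a proof-theoretic justification for the reduction of [18]. The factor $\log n$ that it avoids is a real cost of level mappings, and no change of number representation removes it. At the same time, short refutations do not require a translation to know a tree decomposition. Comparison variables suffice, at the price of cubically many transitivity clauses.

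Several questions remain. Theorem 4 uses the branching of the decomposition in an essential way, and we do not know whether it holds for pathwidth. Theorem 5 concerns only $\mathrm{Cmp}(\Pi)$, and it would be interesting to prove it for the reduction of [18] as well. Finally, Theorems 1 and 2 suggest native solvers that introduce comparison variables on demand. It is open whether such a solver can find refutations of fixed-parameter size efficiently without computing a decomposition.
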